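# Optimal targeting of several industries, survival thresholds and long-run specialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A government with independent beta priors and a fixed discount factor promotes $M$ out of $N$ industries in every period. Klimenko (2004) gave a threshold condition for the initially targeted set to survive forever under the Gittins index rule, which need not be optimal when $M>1$. This paper covers the exactly optimal policies as well. One possibility under such a policy is that the initial set never survives. Otherwise it can survive exactly when all its true success probabilities strictly exceed explicit thresholds, and the survival probability is a positive continuous function times the product of the excesses. For every interior vector of true probabilities, the targeted set almost surely settles, and the optimal and index prescriptions eventually coincide. Eventual specialization in a set with high enough initial indices is governed by a second threshold, near which its probability is exponentially small at an explicit rate. With adjustment costs, the survival thresholds are replaced by a convex region of welfare levels.

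*JEL classification:* C44; D83; F13; O14

*Keywords:* Industrial targeting; Incomplete learning; Bandits with multiple plays

## 1. Introduction

A government that promotes new industries learns only about those it chooses to promote. A few early disappointments can remove a good industry from its program, and a few early successes can keep a mediocre one there for good. It is therefore natural to ask how productive a group of industries must be to retain the government's support, and in which groups the country can end up specializing.

Klimenko (2004) posed these questions in a multi-armed bandit model in which $M$ industries are targeted at a time. His main result, Proposition 2, associates a threshold with each initially targeted industry. It states that the initial set is kept forever with positive probability if and only if no true success probability lies below its threshold. The thresholds are not identified. More importantly, the government is assumed to target the $M$ industries with the highest Gittins indices. This rule is optimal for $M=1$ (Gittins and Jones, 1974). For $M>1$ it is a heuristic, whose optimality requires special assumptions (Pandelis and Teneketzis, 1999; Bergemann and Välimäki, 2001).

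This paper answers the same questions for a government that optimizes exactly. I keep Klimenko's binary outcomes and independent beta priors, and allow any $M<N$ and any discount factor in $(0,1)$.

The main result, Proposition 2 below, identifies the thresholds and the behavior of the survival probability near them. Unless this probability is identically zero, it vanishes linearly in each industry's distance from its threshold. It is zero at an interior threshold, so the weak inequality in Klimenko's statement has to be made strict. The identically zero case never arises under the index rule, but an example shows that it does arise under an optimal policy.

I then turn to the final pattern of specialization. For every vector of true probabilities in $(0,1)^N$, the targeted set almost surely changes only finitely often. After finitely many periods the index prescription is also the unique optimal one. This strengthens the turnpike property invoked by Klimenko, which allows disagreement on a set of dates of density zero. Because a discarded industry can be recalled, the threshold for ending up in a set differs from the threshold for keeping it without interruption. For sets whose initial indices satisfy a simple condition, I find this second threshold and the exact exponential rate at which the probability vanishes there. Finally, I extend the survival criterion to costly adjustment of the targeted set, a case that Klimenko left open.

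Earlier work on survival and incomplete learning mostly concerns one arm at a time. This is true of Rothschild (1974), of Banks and Sundaram (1992), whose survival theorem Klimenko extended, and of Brezzi and Lai (2000). Banihashem et al. (2023) and Zhou et al. (2026) estimate failure probabilities of greedy rules with a single play, the latter using the classical ruin bounds that I also use. Rosenberg et al. (2010) bound the total amount of experimentation in general decision problems and apply the bound to show that bandit policies settle. Such arguments give conclusions for almost every parameter, and I do not claim settling in that sense as new. Thresholds and ties lie in the null sets that they leave out.

On the technical side, I compare the government's problem with one in which beliefs about some industries are frozen. The idea that experimentation loses its value as beliefs converge goes back to Easley and Kiefer (1988) and Aghion et al. (1991). Kaji et al. (2026) use a quantitative form of it in a Gaussian regression model. Here the comparison locates the boundary at which an optimal policy revises the initial set to within a bounded number of successes. That is precise enough to analyze the policy without computing it.

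Section 2 describes the model, and Section 3 compares the optimal policy with the index rule. Section 4 contains the survival theorem. Section 5 studies long-run specialization, Section 6 introduces adjustment costs, and Section 7 concludes. All proofs are in Appendix A.

## 2. The basic model

There are $N$ industries, each with an unlimited supply of entrants. At each date $t=0,1,\dots$ the government chooses a set $T_t$ of exactly $M$ industries, $1\le M<N$, and licenses one firm in each. The other industries are *idle*. A firm in industry $i$ is a success, meaning a good match with local labor, with an unknown probability $p_i\in(0,1)$.

Beliefs are independent across industries. The state of industry $i$ is $x_i=(r_i,n_i)$, with $0<r_i<n_i$. It represents the beta density proportional to $q^{r_i-1}(1-q)^{n_i-r_i-1}$, whose mean is $\bar p_i=r_i/n_i$. A success moves the state to $(r_i+1,n_i+1)$ and a failure moves it to $(r_i,n_i+1)$. The state of an idle industry does not change.

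Targeting industry $i$ yields the expected welfare reward $\rho_i=W_i(\bar p_i)$, and rewards are discounted by $\beta\in(0,1)$. In Klimenko's economy,

$$
W_i(q)=K_i\left[\frac{w^*\gamma_i^*}{w\,\big(q\gamma_i^{\rm low}+(1-q)\gamma_i^{\rm high}\big)}-1\right],\tag{1}
$$

where $K_i$ is a fixed cost, $w$ and $w^*$ are the home and foreign wages, and the $\gamma$'s are cost parameters. I assume only that each $W_i$ is continuously differentiable on $[0,1]$, with $0<\lambda\le W_i'\le L$. This covers both Eq. (1) and increasing affine rewards.

It is convenient to draw all outcomes in advance. Each industry has a *tape* of independent Bernoulli($p_i$) entries, and its $k$th firm reveals the $k$th entry. The tapes are independent. I write $P_p$ and $E_p$ for probability and expectation given the true vector $p\in(0,1)^N$, and $E$ for expectation under the government's beliefs.

## 3. The optimal policy and the index rule

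A policy assigns a set of $M$ industries to each finite history. Let $Q(x,A)$ be the largest expected discounted welfare obtainable from state $x$ when the first choice is $A$. An *optimal policy* always chooses a maximizer of $Q(x,\cdot)$. An *index rule* always chooses $M$ industries with the highest Gittins indices

$$
\nu_i(x_i)=\sup_{\tau\ge1}\frac{E\sum_{t<\tau}\beta^t\rho_i(t)}{E\sum_{t<\tau}\beta^t},\tag{2}
$$

where industry $i$ is targeted from state $x_i$ until the stopping time $\tau$.

In Sections 3–5 the government follows a fixed policy that is either optimal or an index rule. Ties may be broken in any deterministic way, possibly depending on the history. The continuation of such a policy after any history is a policy of the same kind.

For a set $S$ of $M$ industries, define its *margin*

$$
g(S,x)=\min_{i\in S}\rho_i-\max_{j\notin S}\nu_j(x_j),
$$

and put

$$
D=\frac{4L}{(1-\beta)^3},\qquad e_i=\frac{Dr_i}{n_i^2}\le\frac{D}{n_i},\qquad \varepsilon(S,x)=\sum_{i\in S}\frac{D}{n_i}.
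$$

**Proposition 1.** *The following hold in every state $x$, both for optimal policies and for index rules.*

1. *If $j$ is targeted and $i$ is idle, then $\rho_i-e_i\le\rho_j+e_j$.*
2. *If $g(S,x)>\varepsilon(S,x)$, then $S$ is the only possible choice.*
3. *If $g(S,x)<-\varepsilon(S,x)$, then $S$ is not chosen.*

**Proof.** See Appendix A.

The error $\varepsilon(S,x)$ depends only on the experience accumulated inside $S$. However uncertain the other industries are, their largest index determines, up to this error, whether $S$ is chosen.

## 4. Survival of the targeted set

Let $T_0$ be the set that the policy chooses at date zero, and define

$$
\Lambda(p)=P_p(T_t=T_0\text{ for all }t),\qquad m^*=\max_{j\notin T_0}\nu_j(x_j(0)).
$$

The probability $\Lambda$ depends only on $(p_i)_{i\in T_0}$. For $i\in T_0$, define the threshold $p_i^*$ by

$$
W_i(p_i^*)=m^*,\tag{3}
$$

with $p_i^*=0$ if $m^*<W_i(0)$ and $p_i^*=1$ if $m^*>W_i(1)$. For the rewards in Eq. (1), an interior threshold is

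$$
p_i^*=\frac{1}{\gamma_i^{\rm high}-\gamma_i^{\rm low}}\left(\gamma_i^{\rm high}-\frac{K_i\,w^*\gamma_i^*}{w\,(K_i+m^*)}\right).
$$

Call $T_0$ *sustainable* if some finite history, along which the policy never revises it, leads to a state with $g(T_0,x)>\varepsilon(T_0,x)$. This property does not involve the true vector $p$.

**Proposition 2.** *Let the policy be optimal or an index rule.*

1. *If $p_i\le p_i^*$ for some $i\in T_0$, or if $T_0$ is not sustainable, then $\Lambda(p)=0$.*
2. *If $T_0$ is sustainable, there is a continuous and strictly positive function $H$ on $\mathcal P=\{p\in(0,1)^{T_0}:p_i\ge p_i^*\text{ for all }i\in T_0\}$ such that*
$$
\Lambda(p)=H(p)\prod_{i\in T_0}(p_i-p_i^*)\qquad\text{for all }p\in\mathcal P.\tag{4}
$$
3. *Under an index rule, $T_0$ is always sustainable.*

**Proof.** See Appendix A.

Thus every member of the initial set faces the same test. Its true welfare reward must strictly exceed the best index among the excluded industries.

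Since $H$ is continuous and positive on the threshold faces of $\mathcal P$, Eq. (4) gives the exact order of the survival probability there. If $k$ industries approach interior thresholds at distance $h$ while the others stay fixed above theirs, then $\Lambda$ is asymptotic to a positive constant times $h^k$. This holds even though an optimal government's decision about one industry can depend on the records of all the others.

## 5. Specialization in the long run

Proposition 2 concerns the first revision of the targeted set. The next result shows that revisions come to an end, even when several industries are exactly equally good.

**Proposition 3.** *Let the policy be optimal or an index rule, and let $p\in(0,1)^N$. With $P_p$-probability one, $T_t$ equals some set $T_\infty$ for all large $t$, and*

$$
\min_{i\in T_\infty}W_i(p_i)>\max_{j\notin T_\infty}\nu_j(x_j(\infty)),\tag{5}
$$

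*where $x_j(\infty)$ is the final state of industry $j$. Moreover, for all large $t$, the set $T_\infty$ is both the unique optimal choice and the unique index choice in state $x(t)$.*

**Proof.** See Appendix A.

It remains to find the sets in which the country can end up. For a set $S$ of $M$ industries, put

$$
\Psi_S(p)=P_p(T_\infty=S),\qquad \ell_S=\max_{j\notin S}W_j(0),\qquad \delta_S(p)=\min_{i\in S}W_i(p_i)-\ell_S,
$$

and consider the condition

$$
\nu_i(x_i(0))>\ell_S\quad\text{for all }i\in S.\tag{6}
$$

Any set with the $M$ highest initial indices satisfies (6). Every set satisfies it if $W_i(0)\le0<\nu_i(x_i(0))$ for all $i$, that is, if each industry is worth trying but yields no gain under the most pessimistic beliefs.

**Proposition 4.** *Let the policy be optimal or an index rule.*

1. *If (6) holds, then $\Psi_S(p)>0$ if and only if $\delta_S(p)>0$.*
2. *If (6) holds and $p\to p^0\in(0,1)^N$ with $\delta_S(p)>0=\delta_S(p^0)$, then*
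$$
\delta_S(p)\log\Psi_S(p)\longrightarrow\sum_{j\notin S:\;W_j(0)=\ell_S}r_j(0)\,W_j'(0)\,\log(1-p_j^0).\tag{7}
$$
3. *If (6) fails, then $\Psi_S\equiv0$ under an index rule. Under an optimal policy, either $\Psi_S\equiv0$ or the equivalence in part 1 still holds.*

**Proof.** See Appendix A.

Klimenko interprets his thresholds as ruling out long-run specialization in technologies that fall short of them. Proposition 4 shows that this inference is too strong. Under the index rule $T_0$ satisfies (6), and $\ell_{T_0}<m^*$. If

$$
\ell_{T_0}<\min_{i\in T_0}W_i(p_i)\le m^*,
$$

the initial set is almost surely revised, yet with positive probability the government returns to it for good.

On the other hand, his warning about mistaken specialization holds in a strong form under exact optimization. If all industries have the same reward function, then every set of $M$ industries, including the worst, is the final one with positive probability. This is true for all beta priors and all $p\in(0,1)^N$.

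The two kinds of policy are nevertheless not interchangeable.

**Example 1.** *There is an economy with $N=4$, $M=3$, beta priors and rewards of the form (1) with the following properties. Every optimal policy revises its initial set at date one, whatever the outcomes. There is also a set that is never the final set under an index rule, but is the final set with positive probability under every optimal policy whenever it is truly the best.*

The construction is in Appendix A. It shows that sustainability cannot be dropped from Proposition 2, and that (6) is not necessary under an optimal policy. The government in the example staggers two risky experiments, because a simultaneous failure would force it to keep supporting one of them.

## 6. Costly adjustment of the targeted set

Suppose now that replacing a set $A$ by $A'$ costs $\kappa(A,A')\in[0,\infty)$, with $\kappa(A,A)=0$. In general no index rule is then optimal, even for $M=1$ (Banks and Sundaram, 1994). Let $S$ be in place before date zero, and let $\Lambda(p)$ be the probability that a given optimal policy keeps it forever.

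Consider the auxiliary problem in which each $i\in S$ pays a known constant $\rho_i$, while the other industries are unchanged. The *gain* of a policy is its value, net of adjustment costs, minus $\sum_{i\in S}\rho_i/(1-\beta)$. Let $\Gamma(\rho)$ be the largest gain among policies whose first choice differs from $S$.

**Proposition 5.** *The set $\mathcal C=\{\rho\in\mathbb R^S:\Gamma(\rho)<0\}$ is open, convex and closed under increases of the coordinates. For each optimal policy, either $\Lambda\equiv0$, or*

$$
\Lambda(p)>0\iff (W_i(p_i))_{i\in S}\in\mathcal C.
$$

*The second alternative holds whenever $\Gamma(\rho(0))<-\varepsilon(S,x(0))$.*

**Proof.** See Appendix A.

**Example 2.** *There is an economy with adjustment costs, $N=3$ and $M=2$ in which $\{p:\Lambda(p)>0\}$ is not a product of intervals.*

With adjustment costs, therefore, separate thresholds for the individual industries need not exist.

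## 7. Conclusion

With binary outcomes and independent beta priors, the long-run consequences of optimal targeting can be described without solving for the optimal policy. Uninterrupted survival is governed by the best initial index among the excluded industries. Eventual specialization is governed by the rewards those industries would yield under the most pessimistic beliefs.

Some questions remain open. The function $H$ is obtained as a limit and not in closed form. For optimal policies I have no necessary and sufficient condition on the primitives for sustainability, nor one that decides between the alternatives in Proposition 4(3). The paper also does not address Klimenko's conjecture on decentralized experimentation.

## Appendix A

The first two lemmas are standard. For the ideas behind Lemma A.1 see Weber (1992) and Berry and Fristedt (1985). Lemma A.2 is the classical ruin estimate (Feller, 1971). Proofs are included to cover the forms needed here.

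**Lemma A.1.** *(a) Let $\nu_j(x_j(0))\le c$, and let $\Delta(t)\in\{0,1\}$ indicate whether $j$ is targeted at date $t$. The decisions may use any information under which the conditional probability of the next success in $j$ is $\bar p_j(t)$. Then*

$$
E\sum_{t\ge0}\beta^t(\rho_j(t)-c)\Delta(t)\le0 .
$$

*(b) A success strictly raises the index, and $W_j(0)<\rho_j\le\nu_j<W_j(1)$.*

**Proof.** (a) Let $G(y)=\sup_{\tau\ge0}E\sum_{t<\tau}\beta^t(\rho_j(t)-c)$, where $j$ is targeted continually from state $y$. The function $G$ is bounded and nonnegative, and $G(x_j(0))=0$. It satisfies $G(y)\ge\rho_j-c+\beta EG(y')$, where $y'$ is the state after one trial. Hence

$$
\beta^tG(x_j(t))+\sum_{s<t}\beta^s(\rho_j(s)-c)\Delta(s)
$$

is a bounded supermartingale starting at zero. Let $t\to\infty$.

(b) Run two copies of the industry, from $y=(r,n)$ and from $y^+=(r+1,n+1)$, with common independent uniform variables. Each copy succeeds when the current variable is below its posterior mean. By induction, $n^+(t)=n(t)+1$ and $r^+(t)\ge r(t)+1$, so $\rho^+(t)>\rho(t)$.

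Take a stopping time $\tau\ge1$ of the first copy, and apply (a) to the second with $c=\nu_j(y^+)$ and $\Delta(t)=1_{\{t<\tau\}}$. This gives $E\sum_{t<\tau}\beta^t(\rho(t)-c)\le-d$, where $d=\rho^+(0)-\rho(0)>0$. Hence $\nu_j(y)\le c-(1-\beta)d$. The inequalities $W_j(0)<\rho_j\le\nu_j\le W_j(1)$ are immediate, and the last is strict because a success raises the index. $\square$

**Lemma A.2.** *Let $Y_1,Y_2,\dots$ be independent Bernoulli($p$) variables, let $a,p\in(0,1)$, and put*

$$
u(z)=P\Big(z+\sum_{k\le t}(Y_k-a)\ge0\text{ for all }t\ge0\Big).
$$

*If $p\le a$, then $u\equiv0$. If $p>a$, let $\theta=\theta(a,p)$ be the positive root of $1-p+pe^{-\theta}=e^{-\theta a}$. Then, with $z_+=\max(z,0)$,*

$$
1-e^{-\theta z_+}\le u(z)\le1-e^{-\theta(z+1)_+}.\tag{A.1}
$$

*The root is continuous in $p$ and satisfies $\theta\ge8(p-a)$. Moreover, $\theta/(p-a)\to2/(a(1-a))$ as $p\downarrow a$, and $\theta a\to-\log(1-p^0)$ as $(a,p)\to(0,p^0)$ with $p^0\in(0,1)$.*

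**Proof.** A nondegenerate random walk with nonpositive drift is almost surely unbounded below, which proves the first claim.

Let $p>a$. The function $\theta\mapsto Ee^{-\theta(Y_1-a)}$ is strictly convex, starts at one with negative slope, and tends to infinity. So the positive root exists and is unique. For $z<0$, (A.1) is trivial. For $z\ge0$, let $Z_t$ be the walk and $\sigma$ its first negative time. The martingale $e^{-\theta Z_{t\wedge\sigma}}$ is bounded and $Z_t\to\infty$, so $e^{-\theta z}=E[e^{-\theta Z_\sigma};\sigma<\infty]$. Since $-1<Z_\sigma<0$, (A.1) follows.

Solving the root equation for $p$ gives

$$
p=\frac{1-e^{-\theta a}}{1-e^{-\theta}}=a+\tfrac12a(1-a)\theta+O(\theta^2).
$$

This is a continuous bijection from $(0,\infty)$ to $(a,1)$, which yields continuity and the first limit. Hoeffding's lemma gives $1\le e^{-\theta(p-a)+\theta^2/8}$, so $\theta\ge8(p-a)$. Finally, as $(a,p)\to(0,p^0)$, this bound keeps $\theta a=-\log(1-p+pe^{-\theta})$ away from zero. Hence $\theta\to\infty$, and the second limit follows. $\square$

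**Proof of Proposition 1.** (I) Start from state $x$. Under any policy $\bar p_i(t)$ is a martingale with respect to the government's beliefs. The conditional expected absolute size of its next increment is at most

$$
\frac{2\bar p_i(t)(1-\bar p_i(t))}{n_i(t)+1}\le\frac{2\bar p_i(t)}{n_i}.
$$

Therefore $E|\rho_i(t)-\rho_i(0)|\le2Ltr_i/n_i^2$, and

$$
\sum_{t\ge0}\beta^tE|\rho_i(t)-\rho_i(0)|\le\tfrac12(1-\beta)e_i.\tag{A.2}
$$

The denominator in Eq. (2) is at least one, so $\rho_i\le\nu_i\le\rho_i+e_i$. All three claims follow from this for index rules.

(II) To *freeze* a set $F$ means to replace the reward of each $i\in F$ by the constant $\rho_i(0)$. Let $Q^F$ denote the action values in the resulting problem. Since (A.2) holds for every policy,

$$
|Q(x,A)-Q^F(x,A)|\le\tfrac12(1-\beta)\sum_{i\in F}e_i\quad\text{for all }A.\tag{A.3}
$$

In the frozen problem, later states of the industries in $F$ affect neither rewards nor the transitions of other industries. Continuation values therefore do not depend on them.

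Suppose that $A$ is optimal, $j\in A$ and $i\notin A$. With $F=\{i,j\}$, replacing $j$ by $i$ changes $Q^F$ by exactly $\rho_i-\rho_j$. By (A.3), $\rho_i-\rho_j\le e_i+e_j$. This is part 1.

(III) Freeze $S$, and define gains and $\Gamma$ as in Section 6, with $\kappa=0$. Choosing $S$ leaves the frozen problem unchanged. So the optimal gain $\Phi$ satisfies $\Phi=\max(\Gamma,\beta\Phi)$, which gives $\Phi=\Gamma_+$. Thus

$$
\max_{A\ne S}Q^S(x,A)-Q^S(x,S)=\Gamma-\beta\Gamma_+ .
$$

Together with (A.3), this shows that in the original problem

$$
\begin{aligned}
\Gamma<-\varepsilon(S,x)&\ \Rightarrow\ S\text{ is the unique optimal choice},\\
\Gamma>\varepsilon(S,x)&\ \Rightarrow\ S\text{ is not optimal}.
\end{aligned}\tag{A.4}
$$

Write $\underline\rho=\min_{i\in S}\rho_i$ and $m=\max_{j\notin S}\nu_j$, so that $g=\underline\rho-m$. Suppose $g>0$. Each targeted outsider displaces a reward of at least $\underline\rho$, so the gain of any policy is at most

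$$
\sum_{j\notin S}E\sum_t\beta^t(\rho_j(t)-m)\Delta_j(t)\;-\;g\sum_{j\notin S}E\sum_t\beta^t\Delta_j(t),
$$

where $\Delta_j(t)$ indicates that $j$ is targeted. The first term is nonpositive by Lemma A.1(a). If the first choice differs from $S$, the last double sum is at least one. Hence $\Gamma\le-g$.

Suppose $g<0$. Replace the weakest member of $S$ by an outsider of index $m$ until a stopping time that nearly attains the supremum in Eq. (2), and then return to $S$. This shows that $\Gamma\ge-g$. Parts 2 and 3 now follow from (A.4). $\square$

**Proof of Proposition 2.** (I) Suppose first that $p_i^*=1$ for some $i\in T_0$. Then $W_i(1)\le m^*$, so $T_0$ is not sustainable. Also $W_i(p_i)<m^*$, so $\Lambda(p)=0$ by the strong law and Proposition 1(3). For parts 1 and 2 we may therefore assume that all $p_i^*<1$. Then $W_i(p_i^*)\ge m^*$, with equality if $p_i^*>0$.

For $i\in T_0$, let $(r_i(t),n_i(t))$ be the state after the first $t$ entries of its tape, and put

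$$
Z_i(t)=r_i(t)-p_i^*n_i(t).
$$

These are independent random walks with increments $Y-p_i^*$. Let $\tau$ be the first date at which $T_t\ne T_0$. Up to that date the outsiders remain in their initial states, and $n_i(t)=n_i(0)+t$ for $i\in T_0$. Hence there is a constant $b$ such that $\lambda b/n_i(t)>\varepsilon(T_0,x(t))$ for all $i\in T_0$ and $t\le\tau$. For $t\le\tau$, Proposition 1 then gives

$$
\begin{aligned}
Z_i(t)\ge b\text{ for all }i&\ \Rightarrow\ g(T_0,x(t))>\varepsilon(T_0,x(t))\ \Rightarrow\ \tau>t,\\
Z_i(t)<-b\text{ for some }i&\ \Rightarrow\ g(T_0,x(t))<-\varepsilon(T_0,x(t))\ \Rightarrow\ \tau=t.
\end{aligned}\tag{A.5}
$$

The second line uses the fact that $Z_i(t)<0$ forces $p_i^*>0$.

If $p_i\le p_i^*$, then $Z_i$ almost surely falls below $-b$, so $\Lambda(p)=0$. Hence $\Lambda(p)>0$ implies $\min_{i\in T_0}W_i(p_i)>m^*$. On almost every surviving path the margin then tends to a positive limit while $\varepsilon\to0$, so $T_0$ is sustainable. This proves part 1.

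(II) The construction of $H$ resembles that of harmonic functions for random walks killed on leaving a cone (Denisov and Wachtel, 2015). Here the killing rule is known only through (A.5). For $p\in\mathcal P$, define

$$
\psi_i(z)=\begin{cases}
\big(1-e^{-\theta(p_i^*,p_i)z_+}\big)/(p_i-p_i^*) & \text{if } p_i>p_i^*>0,\\[2pt]
2z_+/\big(p_i^*(1-p_i^*)\big) & \text{if } p_i=p_i^*,\\[2pt]
1_{\{z>0\}}/p_i & \text{if } p_i^*=0.
\end{cases}
$$

This function is nondecreasing in $z$, positive for $z>0$, and continuous in $p_i$ by Lemma A.2. Let $u_i(z)$ be the probability that the $i$th walk, started at $z$, never becomes negative. Then

$$
(p_i-p_i^*)\psi_i(z)\le u_i(z)\le(p_i-p_i^*)\psi_i(z+1).
$$

This follows from Lemma A.2 if $p_i^*>0$, and from $u_i(z)=1_{\{z\ge0\}}$ if $p_i^*=0$.

Conditioning on the first $t$ entries of each tape and using (A.5), we obtain

$$
E_p\Big[1_{\{\tau>t\}}\prod_iu_i(Z_i(t)-b)\Big]\le\Lambda(p)\le E_p\Big[1_{\{\tau>t\}}\prod_iu_i(Z_i(t)+b)\Big].
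$$

Put $b^-=-b$, $b^+=b+1$ and

$$
H_t^\pm(p)=E_p\Big[1_{\{\tau>t\}}\prod_i\psi_i(Z_i(t)+b^\pm)\Big].
$$

Each $H_t^\pm$ is a finite sum of continuous functions on $\mathcal P$, and

$$
H_t^-(p)\prod_i(p_i-p_i^*)\le\Lambda(p)\le H_t^+(p)\prod_i(p_i-p_i^*).\tag{A.6}
$$

It follows that $H_s^-\le H_t^+$ for all $s$ and $t$ wherever the product is positive. By continuity this holds throughout $\mathcal P$.

(III) I claim that $H_t^+(p)-H_t^-(p)\to0$ for every $p\in\mathcal P$. Let $\sigma_i$ be the first time that $Z_i<-b$, and put

$$
h_i^\pm(t)=E_p\big[1_{\{\sigma_i>t\}}\psi_i(Z_i(t)+b^\pm)\big].
$$

By (A.5), $\tau>t$ implies $\sigma_i>t$ for all $i$. Monotonicity of $\psi_i$ and independence of the walks therefore give

$$
0\le H_t^+-H_t^-\le\prod_ih_i^+(t)-\prod_ih_i^-(t).
$$

It suffices to show that each $h_i^+(t)$ is bounded and that $h_i^+(t)-h_i^-(t)\to0$.

If $p_i>p_i^*$, then $\psi_i$ is bounded with a limit at infinity, and $Z_i(t)\to\infty$. Both facts follow by dominated convergence.

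If $p_i=p_i^*$, then $\psi_i(z)=c_iz_+$ for a constant $c_i$, and $\sigma_i<\infty$ almost surely. Thus

$$
h_i^+(t)-h_i^-(t)\le c_i(2b+1)P_p(\sigma_i>t)\to0 .
$$

Since $\tau>0$, we have $Z_i(0)\ge-b$. So $Z_i(t\wedge\sigma_i)+b+1$ is a nonnegative martingale, and $h_i^+(t)\le c_i(Z_i(0)+b+1)$. This proves the claim.

(IV) We may now define $H=\sup_tH_t^-=\inf_tH_t^+$. As a supremum of continuous functions it is lower semicontinuous, and as an infimum it is upper semicontinuous. So $H$ is continuous, and (A.6) gives Eq. (4).

Suppose that $T_0$ is sustainable, and extend the history in the definition by successes in all its industries. The margin rises and $\varepsilon$ falls, so $T_0$ is kept. After finitely many periods we reach a date $t<\tau$ at which every $Z_i(t)>b$. This finite history has positive probability under every $p$. Hence $H\ge H_t^->0$ on $\mathcal P$, which proves part 2.

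(V) Under an index rule, $\nu_i(x_i(0))\ge m^*$ for $i\in T_0$. By Lemma A.1(b), $T_0$ is kept along the history consisting only of successes. Along it the margin tends to $\min_{i\in T_0}W_i(1)-m^*>0$, while $\varepsilon\to0$. This proves part 3. $\square$

**Proof of Proposition 3.** (I) Fix a set $J$ of $M+1$ industries. Let $B_k$ be the event that each of them is targeted at least $k$ times, and let $B=\bigcap_kB_k$. I show that $P_p(B)=0$. The idea is that a weakest member of $J$ has repeated chances of a run of failures bad enough to exclude it forever.

Let $\mu=\min_{i\in J}W_i(p_i)$, and let $J_0\subset J$ be the set of minimizers. Write $\rho_i[k]$ and $e_i[k]$ for the values after $k$ entries of tape $i$. Uniformly over tapes, $e_i[k]=O(1/k)$, and the posterior mean differs from the frequency of successes by $O(1/k)$.

Fix $a>0$ and an integer $k_0$. For $n\ge k_0$ and $j\in J_0$, let $G_{n,j}$ be the event that both of the following hold.

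* Industry $j$ is targeted at least $n$ times, and its first $n$ entries contain at most $np_j+a\sqrt n$ successes.
* For each $i\in J\setminus\{j\}$, let $k_i$ be the number of times $i$ is targeted up to and including the date of the $n$th targeting of $j$. Then $k_i\ge k_0$, and $\rho_i[k]-e_i[k]\ge\mu-a/\sqrt n$ for all $k\ge k_i$.

This event is determined by the first $n$ entries of tape $j$ and by the other tapes.

(II) Let $F_{n,j}$ be the event that entries $n+1,\dots,2n$ of tape $j$ contain at most

$$
np_j-\big(a+2(a+1)/\lambda\big)\sqrt n
$$

successes. It is independent of $G_{n,j}$. By the central limit theorem, its probability is at least some $c(a)>0$ for all large $n$. On $G_{n,j}\cap F_{n,j}$, for large $n$,

$$
\rho_j[2n]+e_j[2n]\le\mu-\frac{a+1}{\sqrt n}+O(1/n)<\mu-\frac a{\sqrt n}.
$$

On this event $j$ cannot be targeted a $(2n+1)$th time. Some other member of $J$ would be idle at that date, contrary to Proposition 1(1). Hence $G_{n,j}\cap F_{n,j}\subset B_{k_0}\setminus B$, and for large $n$,

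$$
P_p(G_{n,j})\le P_p(B_{k_0}\setminus B)/c(a).\tag{A.7}
$$

(III) The success frequencies $f_i[k]$ on a tape form a reversed martingale. Doob's inequality gives

$$
P_p\Big(\sup_{k\ge n}|f_i[k]-p_i|>y\Big)\le\frac1{4ny^2}.
$$

Take $y=a/((2L+1)\sqrt n)$. Outside an event of probability at most $C/a^2$, where $C=(M+1)(2L+1)^2/4$, we have $|f_i[k]-p_i|\le y$ for all $i\in J_0$ and $k\ge n$.

On $B$, let $j$ be a member of $J_0$ that is last to receive its $n$th targeting. Then $k_i\ge n$ for the other members of $J_0$. So, for large $n$ and outside the exceptional event, all requirements of $G_{n,j}$ that concern $J_0$ are met. For $i\in J\setminus J_0$, we have $k_i\to\infty$ on $B$ as $n\to\infty$, and $\rho_i[k]-e_i[k]\to W_i(p_i)>\mu$ almost surely. The remaining requirements therefore hold for all large $n$, almost surely on $B$. Using (A.7),

$$
P_p(B)\le\frac C{a^2}+\limsup_{n\to\infty}\sum_{j\in J_0}P_p(G_{n,j})\le\frac C{a^2}+\frac{(M+1)P_p(B_{k_0}\setminus B)}{c(a)}.
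$$

Letting first $k_0\to\infty$ and then $a\to\infty$ gives $P_p(B)=0$. Thus at most $M$ industries are targeted infinitely often, and $T_t$ is eventually constant.

(IV) Apply Proposition 2(1) to the continuation after each of the countably many finite histories. It shows that, almost surely, a set is kept forever only if it satisfies (5). By the strong law, $g(T_\infty,x(t))$ then has a positive limit, while $\varepsilon(T_\infty,x(t))\to0$. The last assertion follows from Proposition 1(2). $\square$

**Proof of Proposition 4.** Write $\ell=\ell_S$ and $\delta=\delta_S(p)$. Since $\nu_j>W_j(0)$ in every state, (5) shows that $\Psi_S(p)>0$ requires $\delta>0$.

(I) Assume (6). Consider the *reference history*, in which members of $S$ always succeed and outsiders always fail. Suppose that some $A\ne S$ is chosen infinitely often along it, and take $j\in A\setminus S$ and $i\in S\setminus A$. Then $\varepsilon(A,x(t))\to0$ and $\rho_j(t)\to W_j(0)\le\ell$. By Lemma A.1(b),

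$$
\limsup_t g(A,x(t))\le\ell-\nu_i(x_i(0))<0,
$$

contrary to Proposition 1(3). So along the reference history, $S$ is chosen from some date on.

(II) Let $\delta>0$, fix $\eta\in(0,1)$, and put $c=\ell+(1-\eta)\delta$. For $i\in S$, let $a_i$ be the least $q\in[0,1]$ with $W_i(q)\ge c$. Then $a_i<p_i$, and either $a_i=0$ or $p_i-a_i\ge\eta\delta/L$. Observe that

$$
r_i-a_in_i\ge D/\lambda\quad\Rightarrow\quad\rho_i-e_i\ge c.\tag{A.8}
$$

By (I), there is a date $t_0$ of the reference history at which $r_i-a_in_i\ge D/\lambda+1$ for all $i\in S$. Since $a_i<p_i$, a single $t_0$ serves for all $p$ with $\delta>0$ in a compact subset of $(0,1)^N$.

After $k$ failures and no successes, an outsider $j$ has

$$
\rho_j+e_j=W_j(0)+\frac{r_j(0)W_j'(0)+o(1)}{k}\qquad(k\to\infty).\tag{A.9}
$$

Let $k_j$ be the least $k\ge t_0$ for which this quantity is below $c$. Consider the event on which the tapes satisfy the following conditions.

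* Each tape $j\notin S$ begins with $k_j$ failures.
* Each tape $i\in S$ begins with the successes that the reference history uses before $t_0$, and thereafter keeps $r_i-a_in_i\ge D/\lambda$.

On this event the history agrees with the reference history until $t_0$. Afterwards, an outsider $j$ that has been targeted $k_j$ times is never targeted again. Otherwise some member of $S$ would be idle, contrary to (A.8) and Proposition 1(1). Hence $T_\infty=S$. By independence of the tapes and Lemma A.2,

$$
\Psi_S(p)\ge\big(1-e^{-8\eta\delta/L}\big)^M\prod_{i\in S}p_i^{t_0}\prod_{j\notin S}(1-p_j)^{k_j}>0.\tag{A.10}
$$

When $a_i=0$ the lemma is not needed, because $r_i$ never falls. This proves part 1.

(III) Let $p\to p^0$ as in part 2, and put $I=\{j\notin S:W_j(0)=\ell\}$. By (A.9), $k_j$ stays bounded for outsiders not in $I$, while

$$
\limsup\,\delta k_j\le\frac{r_j(0)W_j'(0)}{1-\eta}\quad\text{for }j\in I.
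$$

Take logarithms in (A.10), multiply by $\delta$, pass to the limit, and then let $\eta\downarrow0$. This shows that $\liminf\delta\log\Psi_S(p)$ is at least the right side of (7).

For the opposite inequality, put $a_j=W_j^{-1}(\ell+\delta)$ for $j\in I$ and small $\delta$, so that $a_j\sim\delta/W_j'(0)$. On $\{T_\infty=S\}$, (5) implies almost surely that the final posterior mean of each $j\in I$ is below $a_j$. So the walk $r_j-a_jn_j$ becomes negative somewhere on tape $j$. By (A.1) and independence, for small $\delta$,

$$
\Psi_S(p)\le\prod_{j\in I}\exp\big\{-\theta(a_j,p_j)\,\big(r_j(0)-a_jn_j(0)\big)\big\}.
$$

Lemma A.2 gives $\delta\,\theta(a_j,p_j)\to-W_j'(0)\log(1-p_j^0)$. This completes the proof of (7).

(IV) Under an index rule, let $m_t$ be the largest index of an idle industry at date $t$. It is the $(M+1)$th largest index overall. The $N-M$ idle industries keep their indices, so $m_{t+1}\le m_t$. If $T_\infty=S$, then $m_t>\ell$ for large $t$, and hence for all $t$. Each $i\in S$ still has its initial index at the date $t$ when it is first targeted, so $\nu_i(x_i(0))\ge m_t>\ell$. Thus (6) is necessary under an index rule.

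Under an optimal policy, suppose that $\Psi_S(p')>0$ for some $p'$. Then $\delta_S(p')>0$. By the strong law, the policy can generate a finite history after which $\nu_i\ge\rho_i>\ell$ for all $i\in S$. This history has positive probability under every $p$, and part 1 applies to its continuation. This proves part 3. $\square$

**Proof of Proposition 5.** (I) The gain of a fixed policy is affine in $\rho$, with coefficients in $[-1/(1-\beta),0]$. If its first choice differs from $S$, the coefficients sum to at most $-1$. Hence $\Gamma$ is finite, convex, continuous and nonincreasing, and

$$
\Gamma(\rho-h\mathbf 1)\ge\Gamma(\rho)+h\quad\text{for }h\ge0.\tag{A.11}
$$

This gives the stated properties of $\mathcal C$. Freezing does not alter the adjustment costs of any policy, and keeping $S$ costs nothing. So the derivation of (A.4) remains valid. As long as $S$ has been kept, (A.4) applies with $\Gamma=\Gamma(\rho(t))$.

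(II) Write $W(p)=(W_i(p_i))_{i\in S}$, and suppose that $\Gamma(W(p))\ge0$. Consider the event that every tape $i\in S$ has at most $tp_i-\sqrt t$ successes among its first $t$ entries. By the central limit theorem, its probability is bounded away from zero for large $t$. It therefore occurs for infinitely many $t$ with positive probability, and hence almost surely by the Hewitt–Savage zero–one law. If $S$ has been kept until a large such date, (A.11) gives

$$
\Gamma(\rho(t))\ge\frac{\lambda}{2\sqrt t}>\varepsilon(S,x(t)).
$$

By (A.4), $\Lambda(p)=0$.

(III) Suppose that some finite history keeps $S$ and ends in a state with $\Gamma(\rho)<-\varepsilon(S,x)$. This is true under the last hypothesis of the proposition. By (II) and the strong law, it is also true whenever $\Lambda\not\equiv0$.

Let $W(p)\in\mathcal C$, and choose $a_i\in(0,p_i)$ with $W(a)\in\mathcal C$. Extend the history by successes in all of $S$. This preserves the inequality $\Gamma(\rho)<-\varepsilon(S,x)$, so $S$ is kept. After finitely many periods, $\bar p_i>a_i$ for all $i\in S$ and $\varepsilon(S,x)<-\Gamma(W(a))$. By Lemma A.2, with positive probability $\bar p_i\ge a_i$ for all $i\in S$ at all later dates. On that event $S$ is kept forever, by (A.4). $\square$

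**Construction of the examples.** Both examples are first computed in a limiting model. Its rewards are affine, and a single trial reveals whether an uncertain industry's success probability is zero or one, each having prior probability $1/2$.

To pass from this model to that of Section 2, write a state as $(\bar p,n)$. The update $(\bar p,n)\mapsto((n\bar p+Y)/(n+1),n+1)$ is continuous on $[0,1]\times[0,\infty)$, and $n=0$ is the revealing case. Action values, indices and $\Gamma$ are uniform limits of their finite-horizon versions. They are therefore continuous in the state and in the reward functions, under the uniform norm. Moreover,

$$
K\left[\frac{1+\alpha/K}{1-\alpha'q/K}-1\right]\to\alpha+\alpha'q\qquad(K\to\infty)
$$

uniformly on $[0,1]$, and the left side has the form (1) when $\alpha'>0$ and $K$ is large. Constant rewards are approximated by taking $\alpha'$ small. Hence the finitely many strict inequalities below persist for suitable beta priors and rewards of the form (1).

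*Example 1.* Let $\beta=1/2$, and take the following industries.

| Industry | $W_i(0)$ | $W_i(1)$ | Initial reward | Initial index |
|---|---|---|---|---|
| 1 and 2 | $-96$ | $54$ | $-21$ | $4$ |
| 3 | $0$ | $0$ | $0$ | $0$ |
| 4 | $-16$ | $2$ | $-7$ | $-4$ |

The indices equal $(2W_i(1)+W_i(0))/3$. The sum of the four current rewards is a martingale under every policy. So the government minimizes the expected discounted reward of the single idle industry.

Suppose that only one industry is untested, with unknown reward $\xi$, and that the lowest known reward is $c$. Comparing never testing with testing at once, the minimum is

$$
v(c)=\min\{2E\xi,\;c+E\min(c,\xi)\}.
$$

The values of the possible first moves are therefore

$$
\begin{aligned}
\text{3 idle:}&\quad \tfrac34(-96)+\tfrac18(-16)=-74,\\
\text{4 idle:}&\quad -7+\tfrac12\big[\tfrac34(-192)+\tfrac14(-14)\big]=-80.75,\\
\text{1 or 2 idle:}&\quad -21+\tfrac12\big[\tfrac12(-192)+\tfrac14(-72)+\tfrac14(-48)\big]=-84 .
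\end{aligned}
$$

An optimal policy thus leaves 1 or 2 idle, say 2. At date one the value $v$ is $-192$, $-72$ or $-48$. Leaving 2 idle again would give $-21+v/2>v$. So the initial set is revised after every outcome.

Now let $S=\{1,2,4\}$, for which $\ell_S=0$. Condition (6) fails strictly for industry 4, so an index rule never ends in $S$. Under the optimal policy, initial successes in industries 1 and 4 leave the members of $S$ with indices $54$, $4$ and $2$, all above $\ell_S$. In the approximating economy, Proposition 4(1) applies from this state. Hence $\Psi_S(p)>0$ whenever $\delta_S(p)>0$. This includes every $p$ for which $S$ is truly the best set, as it is when $p_1$, $p_2$ and $p_4$ are close to one.

*Example 2.* Let $\beta=1/2$ and $S=\{1,2\}$, and let industry 3 have $W_3(0)=-4$ and $W_3(1)=2$. Readmitting industry 1 after dropping it costs $100$, and all other changes are free. Take $\rho\in[-1,1]^2$, so that readmission is never worthwhile.

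Dropping industry 1 gains $-2-2\rho_1$. If the government drops industry 2 instead, it restores $S$ after a failure. After a success it keeps industry 3 together with the better of 1 and 2. Therefore

$$
\Gamma(\rho)=\max\big\{-2-2\rho_1,\;-\rho_2-\tfrac12\min(\rho_1,\rho_2)\big\}.
$$

This is negative at $(-\tfrac12,1)$, $(1,\tfrac18)$ and $(1,1)$, and positive at $(-\tfrac12,\tfrac18)$. These signs persist when industry 3 is approximated as above.

Finally, choose $W_1$ and $W_2$ with ranges containing $[-2,2]$, and priors with $\rho(0)=(1,1)$ and with $n_1,n_2$ so large that $\Gamma(\rho(0))<-\varepsilon(S,x(0))$. By Proposition 5, survival is possible at the true welfare levels $(-\tfrac12,1)$ and $(1,\tfrac18)$, but not at $(-\tfrac12,\tfrac18)$. $\square$
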